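# The Largest Vapnik-Chervonenkis Dimension of Concept Classes Defined by Polynomial Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Jerrum proved that a concept class with $k$ real parameters, defined by $s$ polynomial predicates of degree $d$, has Vapnik-Chervonenkis (V-C) dimension at most $2k\log(8eds)$. They left open how the bound should depend on the number $n$ of reals in an instance, and whether it is optimal for $d=1$. We determine the order of the largest possible V-C dimension for all $k,n,s,d$. For $n\ge2$ it is within absolute constant factors of

$$\max_{1\le j\le d}\ \min\left\{k\log(2sj),\ s\binom{n+d-j}{n}\log(2s)\right\}.$$

Moreover, its ratio to this expression tends to $1$ as $s\to\infty$, uniformly in $k$, $n$ and $d$. For $n=1$ the order is $\min\{k\log(2sd),sd\}$. We apply the method to find asymptotically exact V-C dimensions for threshold networks and for Boolean combinations of balls.

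**Keywords:** Concept learning, Vapnik-Chervonenkis dimension, semialgebraic sets, Warren's theorem

## 1. Introduction

The number of examples needed to learn a concept class in the PAC model is governed by its V-C dimension (Blumer et al., 1989). For classes with real parameters, the usual way to estimate this dimension is to express membership by polynomial inequalities and apply the theorem of Goldberg and Jerrum (1995). Such a description has four natural measures of size, and the theorem uses three of them. Here we find the best bound in terms of all four.

Section 1.1 fixes notation, section 1.2 reviews earlier bounds, and section 1.3 describes ours. Sections 2.1 and 2.2 prove the upper and lower bounds. Section 3 treats neural nets and geometrical classes, and section 4 lists what remains open.

### 1.1. Preliminary Definitions

**Definition.** A class $\mathcal C$ of subsets of $X$ *shatters* $S\subseteq X$ if every subset of $S$ is the intersection of $S$ with a member of $\mathcal C$. The *V-C dimension* $\mathrm{VCdim}(\mathcal C)$ is the supremum of the sizes of finite shattered sets.

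**Definition.** A formula $\Phi(x,y)$ has *format* $(k,n,s,d)$ if it is a Boolean combination of at most $s$ distinct atomic predicates, or *atoms*. Each atom is a real polynomial equality or inequality of total degree at most $d$ in $x\in\mathbb R^n$ and $y\in\mathbb R^k$. The formula defines the class of sets $\{x:\Phi(x,y)\}$, for $y\in\mathbb R^k$. For positive integers $k,n,s,d$, let $V=V(k,n,s,d)$ be the largest V-C dimension of such a class.

Logarithms have base 2. Implied constants are absolute unless we say otherwise.

### 1.2. Background

Our starting point is the following result. A related bound was found by Ben-David and Lindenbaum (1993).

**THEOREM 1.1** *(Goldberg and Jerrum, 1995)* $V(k,n,s,d)\le 2k\log(8eds)$.

Goldberg and Jerrum also proved $V=\Omega(k\log(sd))$ when $n=k$ and $d\ge2$. They noted that $d=1$ was not covered, and suggested that there might be finer bounds involving $n$.

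The theorem has since been carried over to Pfaffian functions (Karpinski and Macintyre, 1997) and adapted to numerical algorithms (Bartlett, Indyk and Wagner, 2022). Its version for quantified formulas has been applied or sharpened by Filmus et al. (2026), Le, Nguyen and Nguyen (2026), and Nguyen and Nguyen (2026). For general formulas of format $(k,n,s,d)$, these works leave the estimate $O(k\log(2sd))$ unchanged.

A second classical estimate ignores $k$. If every coefficient of a polynomial in $x$ is treated as a free parameter (Cover, 1965; Dudley, 1978), the usual counting argument for combinations of classes (Blumer et al., 1989; Baum and Haussler, 1989) gives

$$V=O\left(s\binom{n+d}{n}\log(2s)\right).\tag{1}$$

The logarithm in that argument is known to be necessary for threshold networks (Sakurai, 1993; Maass, 1994), for unions of abstract classes (Eisenstat and Angluin, 2007), and for unions of halfspaces in dimension at least four (Csikós, Mustafa and Kupavskii, 2019). We know of no earlier determination of $V$ across all formats.

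### 1.3. Summary of Results

Put

$$K_j=\binom{n+d-j}{n},\qquad M=\max_{1\le j\le d}\min\{k\log(2sj),\ sK_j\log(2s)\},\qquad \theta=\frac{\log\log s}{\log s}.$$

Note that $K_{d+1}=0$. We prove the following.

1. For all $n\ge2$ and all $k,s,d$, we have $V=\Theta(M)$.
2. For $n\ge2$ and $s\to\infty$, we have $V=(1+O(\theta))M$, uniformly in $k,n,d$.
3. For $n=1$ and all $k,s,d$, we have $V=\Theta(\min\{k\log(2sd),sd\})$.
4. For $d\ge2$ and $n\ge2k\log(sd)$, we have $V=k(\log(sd)+\log\log(sd)+O(1))$.

The first three statements settle both points left open by Goldberg and Jerrum. The answer can be smaller than both theorem 1.1 and (1) by an unbounded factor. The reason is that instance and concept share the available degree: only $K_j$ coefficients of an atom can have degree $j$ or more in the parameters. The lower bound shows that, for $n\ge2$, this is asymptotically the only further restriction.

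## 2. Main Results

Statements involving $\theta$ are meant for $s$ larger than an absolute constant.

### 2.1. Upper Bounds

We need one result from real algebraic geometry.

**THEOREM 2.1** *(Warren, 1968) Let $m\ge k$ and $j\ge1$. A list of $m$ real polynomials of degree at most $j$ in $k$ variables takes at most $(4ejm/k)^k$ sign vectors with no zero entry.*

The next theorem says that parameters which enter linearly need not be charged for the degree. General bounds with different degrees in different variables are studied by Basu and Rizzie (2018); our case has a short direct proof.

**THEOREM 2.2** *Let $\mathcal C$ be parameterized by $(y,w)\in\mathbb R^k\times\mathbb R^r$, where $k,r\ge0$. Suppose that membership of each instance is determined by the signs of $s$ functions of the form $f(y)+\ell(w)$, with $f$ a polynomial of degree at most $j\ge1$ and $\ell$ linear. Then, for $0<\epsilon\le1/4$,*

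$$\mathrm{VCdim}(\mathcal C)\le\frac{k\log(8esj/\epsilon)+r\log(4es/\epsilon)}{1-2\epsilon}.$$

Write $A_0=0$, and for $j\ge1$ write $A_j=k\log(2sj)$ and $B_j=sK_j\log(2s)$.

**COROLLARY 2.1** *For each $0\le j\le d$, we have $V=O(A_j+B_{j+1})$ and $V\le(1+O(\theta))(A_j+B_{j+1})$.*

**Example:** Take $s=1$, $n=d$ large, and $k=\lfloor K_1/\log d\rfloor$. Theorem 1.1 and (1) both give bounds of order at least $k\log d$. Here $K_{i+1}\le K_i/2$, so $j=\lceil\log\log d\rceil+1$ has $K_{j+1}\le k$. The corollary gives $V=O(k\log\log\log d)$. □

**Proof of theorem 2.2:** Suppose that $v$ instances are shattered. We may assume $v\ge k+r$, since otherwise the bound holds. Choose one witness $(y,w)$ for each labeling.

As in Goldberg and Jerrum (1995), replace each of the $vs$ functions $P$ by two functions $P+\delta_P$ and $P-\delta'_P$, with small positive constants. The resulting $m=2vs$ functions are nonzero at every witness, and their signs there determine the original signs.

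Let $\rho\le r$ be the rank of their linear parts $\ell$. After factoring out the common kernel, we may assume $w\in\mathbb R^\rho$. Any $\rho+1$ linear parts are dependent. For fixed $y$, a common zero of $\rho+1$ functions therefore imposes a nontrivial linear equation on their constant terms. We choose the small constants generically, so that no such zero exists when $y$ comes from a witness.

Fix a witness $(y,w)$, and consider the open polyhedron of those $w'$ for which $(y,w')$ has the same signs. Its closure contains no line, so it has a vertex. At this vertex a set $I$ of $\rho$ functions with independent linear parts vanishes. Every other function is nonzero there, and so has the same sign as at the witness.

Solving the equations in $I$ expresses the vertex as $w_I(y)$, where $w_I$ is a polynomial map of degree at most $j$ depending only on $I$. Thus the sign vector of the witness is determined by $I$, the signs on $I$, and the nonzero signs of the polynomials $P(y,w_I(y))$ for $P\notin I$. By theorem 2.1, padding the list with constants,

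$$2^v\le\binom m\rho2^\rho\left(\frac{4ejm}{k}\right)^k\le\left(\frac{4esv}{r}\right)^r\left(\frac{8esjv}{k}\right)^k.\tag{2}$$

A factor with exponent zero is read as 1. Now take logarithms, and apply $a\log(v/a)\le\epsilon v+a\log(1/\epsilon)$ with $a=k$ and $a=r$. ■

**Proof of corollary 2.1:** Expand the polynomial of each atom as $\sum_\gamma c_\gamma(y)x^\gamma$, where $\deg c_\gamma\le d-|\gamma|$. Replace its $K_{j+1}$ coefficients with $|\gamma|<d-j$ by new independent parameters. This can only enlarge the class, and the remaining coefficients have degree at most $j$.

Apply theorem 2.2 with $r=sK_{j+1}$, taking $\epsilon=1/4$ for the first bound and $\epsilon=1/\log s$ for the second. When $j=0$ the variables $y$ have disappeared, and we apply it with $k=0$. ■

It remains to choose $j$.

**THEOREM 2.3** *For all formats, $V=O(M)$ and $V\le(1+O(\theta))M$. If $n=1$, then also $V\le2sd+1$.*

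**Proof:** Let $j\in\{0,\dots,d\}$ be largest with $A_j\le M$. Then $B_{j+1}\le M$: either $j=d$ and $B_{j+1}=0$, or $A_{j+1}>M\ge\min\{A_{j+1},B_{j+1}\}$. Corollary 2.1 gives $V=O(M)$.

For the second bound put $\epsilon=1/\log s$. If $B_1\le(1+\epsilon)M$, use the corollary with index 0. Otherwise $j\ge1$ and $B_{j+1}/B_1\le1/(1+\epsilon)$. Let $t=\lceil\epsilon^{-2}\rceil+1$ and $j'=\min\{tj,d\}$. The ratios $K_{i+1}/K_i=(d-i)/(n+d-i)$ decrease with $i$. Hence either $j'=d$ and $B_{j'+1}=0$, or

$$B_{j'+1}\le B_{j+1}(B_{j+1}/B_1)^{t-1}\le M(1+\epsilon)^{-(t-1)}\le\epsilon M.$$

Since $M\ge A_j\ge k\log(2s)$, we also have $A_{j'}\le A_j+k\log t\le(1+O(\theta))M$. Use the corollary with index $j'$.

Finally let $n=1$. For fixed $y$, the nonzero polynomials in the atoms have at most $sd$ roots in total. These divide the line into at most $2sd+1$ points and intervals, on each of which membership is constant. So $2sd+2$ points cannot be labeled alternately. ■

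### 2.2. Lower Bounds

We first reduce to atoms that are linear in the instance. We then show that a movable threshold can carry about $\log s$ bits, and that one parameter can control several thresholds.

**Definition.** A *system* of type $(k,s,j,K)$ in dimension $\nu$ consists of a Boolean function $\beta$ of $s$ bits, vectors $a_1,\dots,a_s\in\mathbb R^\nu$, and polynomials $f_{\alpha,i}$ of degree at most $j$ in $y\in\mathbb R^k$. The index $\alpha$ takes $K$ values, called *sheets*. An instance is a pair $(\alpha,\xi)$ with $\xi\in\mathbb R^\nu$. Its label is $\beta$ applied to the tests

$$a_i\cdot\xi-f_{\alpha,i}(y)>0\qquad(1\le i\le s).$$

A finite set is *stably shattered* if each labeling is produced by some $y$ and survives all sufficiently small perturbations of these left-hand sides.

**LEMMA 2.1** *Let $1\le j\le d$, $K\le K_j$ and $\nu\le n$. If a system of type $(k,s,j,K)$ in dimension $\nu$ stably shatters $v$ instances, then $V(k,n,s,d)\ge v$.*

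**Proof:** Put $D=d-j$. Identify the sheets with distinct points $\alpha\in\mathbb Z_{\ge0}^n$ having $|\alpha|\le D$; there are $K_j$ such points. With $x_0=D-\sum_{l\ge1}x_l$ and $\alpha_0=D-|\alpha|$, the Lagrange polynomial

$$L_\alpha(x)=\prod_{l=0}^n\binom{x_l}{\alpha_l}$$

has degree $D$, equals 1 at $\alpha$, and vanishes at the other points. Let $\phi(z)=\prod_{c=0}^D(z-c)$. For $\eta>0$, apply $\beta$ to the atoms $p_i>0$, where

$$p_i(x,y)=\eta^{-1}a_i\cdot(\phi(x_1),\dots,\phi(x_\nu))-\sum_\alpha L_\alpha(x)f_{\alpha,i}(y).$$

Their total degree is at most $D+j=d$.

Each $\alpha_l$ is a simple root of $\phi$. For small $\eta$ we can therefore represent $(\alpha,\xi)$ by a point $x$ with $\phi(x_l)=\eta\xi_l$ for $1\le l\le\nu$, and with $x\to\alpha$ as $\eta\to0$. Then $p_i(x,y)\to a_i\cdot\xi-f_{\alpha,i}(y)$. Only finitely many instances and witnesses are involved, so one small $\eta$ preserves all the labels. ■

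The simplest case is $s=1$ and $a_1=0$. Let each $y_i$ range over $\{0,\dots,j\}$. By interpolation, each of its lowest $\lfloor\log(j+1)\rfloor$ binary digits is given by the strict sign of a polynomial of degree at most $j$. Assigning one digit to each sheet gives

$$V\ge\min\{k\lfloor\log(j+1)\rfloor,\ K_j\}\qquad(1\le j\le d).\tag{3}$$

For large $s$, the main ingredient is the following lemma. It shows that parities of $m$ thresholds can label a grid of almost $m\log m$ points in every possible way.

**LEMMA 2.2** *For every sufficiently large $m$ there are integers $C\le m$ and $R\le\lceil\log m\rceil^3$, with*

$$m(\log m-O(\log\log m))\le CR\le m\log m,$$

*and vectors $\tau_1,\dots,\tau_m\in\mathbb F_2^R$, with the following property. For any $b_1,\dots,b_C\in\mathbb F_2^R$ there are $t_1,\dots,t_m\in\{0,\dots,C\}$ such that*

$$b_c=\sum_{i:\ c>t_i+1/2}\tau_i\qquad(1\le c\le C).$$

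**Proof:** Put

$$\lambda=\lceil\log m\rceil,\quad C=\left\lfloor\frac m{\lambda^2+2\lambda}\right\rfloor,\quad h=\lfloor\log(C/\lambda^4)\rfloor,\quad R=\lambda^2h.$$

Since $h=\log m-O(\log\lambda)$, these have the stated sizes. View a vector of $\mathbb F_2^R$ as $\lambda^2$ segments of length $h$. The list $\tau_1,\dots,\tau_m$ contains:

- for each segment and each $z\in\mathbb F_2^h$, exactly $\lfloor(1+1/\lambda)C2^{-h}\rfloor$ copies of the vector equal to $z$ in that segment and zero elsewhere;
- for each unit vector $z\in\mathbb F_2^h$, exactly $C$ copies of $(z,\dots,z)$.

This makes at most $C(\lambda^2+\lambda)+Ch\le m$ vectors. Complete the list with zeros.

Set $b_0=0$ and $\Delta_c=b_c-b_{c-1}$. It suffices to write the $\Delta_c$ as sums of disjoint sublists. We can then put $t_i=c-1$ on the sublist for $\Delta_c$, and $t_i=C$ on unused vectors.

Choose $\mu_1,\dots,\mu_C\in\mathbb F_2^h$ independently and uniformly. Write $\Delta_c$ as $(\mu_c,\dots,\mu_c)$ plus one vector of the first kind for each segment. There are enough vectors of the second kind to form all the terms $(\mu_c,\dots,\mu_c)$.

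For a given segment and value $z$, the number of copies required is binomial with mean $E=C2^{-h}\ge\lambda^4$. By Chernoff's inequality, it exceeds $(1+1/\lambda)E$ with probability at most $\exp(-E/(3\lambda^2))\le\exp(-\lambda^2/3)$. There are $\lambda^22^h\le m$ such pairs, and $m\exp(-\lambda^2/3)<1$. So for some choice of the $\mu_c$ every demand can be met. ■

We call this construction an *array* of size $m$, and the $t_i$ its *offsets*. Its instances are the points $\xi=(c,r)$ with $1\le c\le C$ and $1\le r\le R$. The label in row $r$ is the parity of the tests $\xi_1>t_i+1/2$, taken over those $i$ for which $\tau_i$ has a 1 in position $r$.

Storing digits in a real parameter is a standard device (Goldberg and Jerrum, 1995), and Le, Nguyen and Nguyen (2026) read such digits by interpolation. We need the parameter to hold one whole offset as well.

**LEMMA 2.3** *Let $j\ge1$, $u=\lfloor\log j\rfloor$, $C\in\mathbb Z_{\ge0}$ and $\delta>0$. There are univariate polynomials $\psi,\chi_1,\dots,\chi_u$ of degree at most $j$ with the following property. For all integers $0\le a<2^u$ and $0\le t\le C$, there is $z$ within $\delta$ of $a$ such that $\psi(z)=t$ and each $\chi_l(z)$ is within $\delta$ of the $l$th binary digit of $a$.*

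**Proof:** Let $\chi_l$ interpolate the $l$th digit on $\{0,\dots,2^u-1\}$, and put $\psi(z)=\eta^{-1}\prod_{a=0}^{2^u-1}(z-a)$. The equation $\psi(z)=t$ has a solution tending to $a$ as $\eta\to0$. Take $\eta$ small. ■

We now combine these pieces.

**LEMMA 2.4** *Let $k,j,K\ge1$, let $s$ be sufficiently large, and put $T=\min\{k\log(2sj),sK\log(2s)\}$. Some system of type $(k,s,j,K)$ in dimension 2 stably shatters at least $(1-O(\theta))T$ instances. These instances use at most $s\log s$ distinct points $\xi$, all in $\mathbb Z^2$. Every test involving $\xi_2$ compares it with a constant that is the same on all sheets.*

**Proof:** Write $\sigma=\log s$. One test $\xi_2>r-1/2$ for each row $r$ tells $\beta$ the row of an instance. We distinguish two cases.

*(i) Suppose $T\ge s/\sigma^2$.* Use arrays of size $m=\lfloor s/\sigma^4\rfloor$. Each has $CR\ge(1-O(\theta))m\sigma$ instances and needs $m+R$ tests. Placing arrays in disjoint sets of rows, we fit

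$$g=\lfloor s/(m+R)\rfloor\ge(1-O(1/\sigma))\,s/m$$

of them on each sheet. The same $\beta$ serves every sheet, and the number of points $\xi$ is $gCR\le s\sigma$.

Apply lemma 2.3 to each parameter, with $\delta=1/(4s)$. The polynomials $\psi(y_i)$ control $k$ offsets. Since $C<2^{\lfloor\sigma\rfloor}$, any group of $\lfloor\sigma\rfloor$ of the $ku$ polynomials $\chi_l(y_i)$, summed with weights $1,2,4,\dots$, controls one more offset with error less than $1/4$. These sums have degree at most $j$, and such errors leave every test strict with its intended value.

The number of independently controlled offsets is thus at least

$$N=k+\lfloor ku/\sigma\rfloor\ge\frac{k(\log(2sj)-2)}{\sigma}-1\ge\left(1-\frac2\sigma\right)\frac T\sigma-1.$$

We can therefore control all the offsets of $\min\{Kg,\lfloor N/m\rfloor\}$ arrays. Give the other arrays constant offsets and discard their instances. Since $T/(m\sigma)\ge\sigma$, the number of controlled arrays is at least $(1-O(1/\sigma))T/(m\sigma)$. Their instances are stably shattered, and number at least $(1-O(\theta))T$.

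*(ii) Suppose $T<s/\sigma^2$.* Then $T=k\log(2sj)$. We use one sheet, and spend the spare tests on reading more digits from each parameter.

Keep $u=\lfloor\log j\rfloor$, and let $g$ be the largest power of two not exceeding $s/(2k(u+2))$. We have $g\ge1$ because $k(u+2)\le T$. Take one array of size $k$, and apply lemma 2.3 with $\delta=1/4$. If $k$ is too small for lemma 2.2, omit the array and set $C=R=0$.

The witnesses have the form $y_i=2^uq_i+z_i$, where $q_i\in\{0,\dots,g-1\}$ and $z_i$ encodes $u$ digits and an offset $t_i$. For every $i$ and every $q\in\{0,\dots,g-1\}$, include the $u+2$ tests

$$y_i>2^uq-\tfrac12,\qquad \chi_l(y_i-2^uq)>\tfrac12\quad(1\le l\le u),\qquad \xi_1>\psi(y_i-2^uq)+\tfrac12.$$

These number at most $s/2$. Tests of the first kind determine $q_i$. Among the others, $\beta$ consults only those with $q=q_i$. They give the $u$ digits and the truth value of $\xi_1>t_i+1/2$. Every consulted test holds or fails strictly.

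So $\beta$ can label the array, and it also knows $k(\log g+u)\le T$ freely chosen bits. Use each such bit as the label of one further instance, in a row of its own. There are at most $R+T\le s/2$ rows, and at most $k\log k+T\le2T$ instances. The number stably shattered is at least

$$k(\log g+u)+k(\log k-O(\log\sigma))\ \ge\ k\bigl(\log(2sj)-\log(u+2)-O(\log\sigma)\bigr).$$

Since $u+2\le\log(2sj)$, this is at least $(1-O(\theta))T$. ■

We have now reached the matching lower bound.

**THEOREM 2.4** *If $n\ge2$, then $V=\Omega(M)$ and $V\ge(1-O(\theta))M$. If $n=1$, then $V=\Omega(\min\{k\log(2sd),sd\})$.*

**Proof:** For $n\ge2$, choose $j$ attaining the maximum in $M$. For large $s$ apply lemmas 2.4 and 2.1 with $K=K_j$. For bounded $s$ use (3).

For $n=1$, choose $j=\lceil d/2\rceil$, so that $K_j=d-j+1\ge d/2$. Again (3) covers bounded $s$. For large $s$, apply lemma 2.4 with $K=K_j$ and with $s'=\lfloor s/\log(2s)\rfloor$ in place of $s$.

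Move each point $(c,r)$ to the point $c+\eta r$ on the line, with $\eta>0$ small. By stability, this coordinate can replace $\xi_1$. At most $s'\log s'$ fixed thresholds identify the point, and so replace the tests on $\xi_2$. We obtain a system in dimension 1 with at most $s'\log(2s')\le s$ tests. Since $s'\log(2s')=\Omega(s)$ and $\log(2s'j)=\Omega(\log(2sd))$, lemma 2.1 finishes the proof. ■

Theorems 1.1, 2.3 and 2.4 prove statements 1–3 of section 1.3. In particular they settle the linear case.

**COROLLARY 2.2** *For $n\ge2$, $V(k,n,s,1)=\Theta(\min\{k,s\}\log(2s))$, with leading constant 1 as $s\to\infty$. Also, $V(k,1,s,1)=\Theta(\min\{k\log(2s),s\})$.*

When $n$ is large, the second term can be found too. The upper bound below is the routine sharper solution of the inequality used by Goldberg and Jerrum. What we add is that it is attained.

**THEOREM 2.5** *If $d\ge2$ and $n\ge2k\log(sd)$, then $V=k(\log(sd)+\log\log(sd)+O(1))$.*

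**Proof:** Put $L=\log(8esd)$. If $V\ge k$, then (2) with $r=0$ and $j=d$ gives $2^{V/k}\le2^LV/k$. Hence $V/k\le L+\log L+1$.

For the lower bound let $j=\lceil d/2\rceil$ and $S=sj$. We may assume $S\ge16$. Put $u=\lfloor\log(S\log S)\rfloor-1$, so that $u\ge\log S$ and $2^u/u+2\le S$.

Bhat and Savage (1996) show that $\{0,1\}^u$ has a cyclic Gray code in which the numbers of changes of any two coordinates differ by at most two. Each coordinate therefore changes at most $S$ times. As a function of the position in the code, it is the parity of $s$ strict polynomial tests of degree at most $j$, whose roots are the half-integers where it changes.

Let each $y_i$ be a position in the code, and use one sheet for each parameter and coordinate. This needs $ku\le n\le K_j$ sheets, so lemma 2.1 gives $V\ge ku$. ■

## 3. Applications

Arrays also give exact leading constants for two familiar kinds of class. In this section $n\ge2$ is fixed.

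### 3.1. Neural Nets

Consider a net on $\mathbb R^n$ with $h$ adjustable linear threshold units in its first layer, followed by a fixed Boolean circuit. The largest V-C dimension of such a net is

$$(1+o(1))\,nh\log h.$$

The upper bound is classical. One unit labels $v$ points in at most $2v^n$ ways (Cover, 1965), so shattering requires $2^v\le(2v^n)^h$.

For the lower bound, take $n$ arrays of size $h-n\lceil\log h\rceil^3$, and affinely independent points $z_1,\dots,z_n$ in the hyperplane $x_1=0$. Given offsets $t_{\alpha,i}$, let unit $i$ test $x_1>\ell_i(x_2,\dots,x_n)$, where the affine function $\ell_i$ equals $t_{\alpha,i}+1/2$ at $z_\alpha$.

Choose points $z_{\alpha,r}$ in the same hyperplane, sufficiently close to $z_\alpha$ and with distinct second coordinates. Represent instance $(c,r)$ of array $\alpha$ by $z_{\alpha,r}+(c,0,\dots,0)$. The remaining units identify the row by thresholds on $x_2$. All $n$ arrays are then shattered together.

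### 3.2. Geometrical Classes

Goldberg and Jerrum illustrate their theorem with unions of $m$ balls in $\mathbb R^n$, obtaining the bound $2m(n+1)\log(16em)$. Their argument applies to any fixed Boolean combination of $m$ balls. The largest V-C dimension of such a combination is

$$(1+o(1))\,m(n+1)\log m.$$

A ball has the form $\|x\|^2\le\ell(x)$ with $\ell$ affine. The upper bound is therefore theorem 2.2 with $k=0$, $s=m$, $r=m(n+1)$ and $\epsilon=1/\log m$.

For the lower bound, take $n+1$ arrays of size $m-(n+1)\lceil\log m\rceil^3$. Choose $n+1$ affinely independent points $z_\alpha$ on the unit sphere, and distinct points $z_{\alpha,r}$ on the sphere sufficiently close to them. Represent instance $(c,r)$ of array $\alpha$ by $(1+\eta c)^{1/2}z_{\alpha,r}$, with $\eta$ small.

Let ball $i$ be $\|x\|^2-1\le\eta\ell_i(x)$, where $\ell_i$ is affine and $\ell_i(z_\alpha)=t_{\alpha,i}+1/2$. The instance lies outside this ball exactly when $c>t_{\alpha,i}+1/2$. One small ball around each $z_{\alpha,r}$ identifies the row, and all $n+1$ arrays are shattered together.

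## 4. Open Problems

For $n=1$, and for bounded $s$ outside the range of theorem 2.5, we have determined $V$ only up to absolute constant factors. The leading constants in these cases remain open.

Our formulas have no quantifiers and no transcendental functions. It would be interesting to find the corresponding exact dependence on the instance dimension when either is allowed.
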